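# Sharp Query Bounds for the Permutation Search in Independent Process Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the ISA separation theorem, independent process analysis reduces to ICA followed by a search for the grouping of $D=Md$ coordinates that minimizes the sum $J$ of the group entropies. Szabó, Póczos and Lőrincz carried out this search with the cross-entropy method. We determine how far any optimizer can go, assuming exact entropy values, irreducible components of fixed dimension $d$, and $M\to\infty$. For $d\ge3$, recovering a fraction $\varphi$ of the components takes, in the worst case,
$$(1+o(1))\,\frac{1-(1-\varphi)^d}{d}\binom{D-1}{d-1}$$
evaluations of $J$. A randomized algorithm attains this bound on all such sources. On all-$(d-1)$-independent sources, any method with a smaller leading constant succeeds with exponentially small probability. If entropies of at most $d$ coordinates are evaluated one by one, then for every $d\ge2$ the optimal expected number for error-free recovery is $(1+o(1))\frac1{2d}\binom Dd$. The hard sources can be chosen to satisfy the hypotheses of the separation theorem.

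## 1. The Permutation Search Model

### 1.1 The Search Equations

In Independent Process Analysis (IPA), $M$ independent $d$-dimensional autoregressive processes are observed through an invertible mixture. The method of [1] passes to the innovations, which gives an Independent Subspace Analysis (ISA) task, and then applies Independent Component Analysis (ICA). Its separation theorem assumes that the ICA solution is unique up to order and signs, and that each white source $\mathbf u\in\mathbb R^d$ satisfies
$$H\Big(\sum_i w_iu_i\Big)\ge\sum_iw_i^2H(u_i)\qquad\text{whenever }\|\mathbf w\|=1.\tag{1}$$
The ICA output $\mathbf y\in\mathbb R^D$ then consists of coordinates of the sources in an unknown order.

From here on, a *partition* divides $[D]$ into $M$ *groups* of size $d$. The groups of the true partition $\Pi$ are called *blocks*. The remaining task is to find $\Pi$ by minimizing
$$J(P)=\sum_{G\in P}H(\mathbf y_G).\tag{2}$$
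We count two kinds of queries:

- A *$J$-query* returns $J(P)$ for a chosen partition $P$. This is how the cross-entropy (CE) method accesses the problem.
- An *$H$-query* returns $H(\mathbf y_S)$ for a chosen set with $|S|\le d$.

### 1.2 Assumptions

- (A1) The vectors $\mathbf y_B$, $B\in\Pi$, are independent, and all entropies $H(\mathbf y_S)$ are finite. They may be differential or discrete.
- (A2) No block splits into two nonempty independent subvectors. This makes $\Pi$ the unique minimizer of $J$.
- Queries are adaptive, answers are exact, and computation between queries is free.
- The dimension $d\ge2$ is fixed and $M\to\infty$. Implicit constants depend only on the fixed parameters.

Logarithms are natural, and $N:=\binom{D-1}{d-1}$, so that $MN=\binom Dd$.

### 1.3 Earlier Work

The grouping step has been treated by CE [1] and by greedy exchanges of two coordinates [3]; see the survey [4]. We know of no earlier lower bound for it. Ryabko [5] clusters variables with polynomially many independence tests, but these involve sets of unrestricted size.

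The closest sharp results concern a hidden permutation of $n$ items, which is the bipartite analogue of $d=2$.

- In Permutation Wordle, each guess reveals its correct positions. Kutin, Smithline and Vatter [6] prove that a cyclic strategy, taking about $n/2$ rounds, is optimal. Theorem 1(a) gives an asymptotic counterpart for every $d$, including partial recovery.
- When single pairs are queried, the deterministic complexity is $\binom n2$ and the randomized complexity is $\Theta(n^2)$ [7]. Theorem 2 gives both leading constants for every $d$.
- Strategies that change only a few positions per guess need quadratically many guesses [8].

These games have yes/no or integer answers. Our upper bounds allow arbitrary dependence inside the blocks, subject to (A1) and (A2).

## 2. The Threshold Theorems

Call a source *hard* if its blocks are independent copies of a vector $\mathbf u$ whose coordinates have a common entropy $h$, and in which every $d-1$ coordinates are independent but all $d$ are not. This is the pattern of the all-$k$-independent database of [1, 2], with $d=k+1$. A hard source satisfies (A2), and for some $\omega>0$,
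$$H(\mathbf y_S)=|S|\,h-\omega\,\mathbf 1[S\in\Pi]\qquad(|S|\le d).\tag{3}$$
In the lower bounds the coordinates come in uniformly random order, so $\Pi$ is uniform.

**Theorem 1 (Threshold for evaluations of $J$)** *Fix $d\ge2$ and $0<\varphi\le1$. Put*
$$\theta_d(\varphi)=\frac{1-(1-\varphi)^d}{d},$$
*and fix $0<\varepsilon<\theta_d(\varphi)$. Say that an algorithm succeeds if its output partition contains at least $\varphi M$ blocks.*

*(a) There is $c>0$ such that, for large $M$, every randomized algorithm making at most $(\theta_d(\varphi)-\varepsilon)N$ $J$-queries succeeds on a hard source with probability at most $e^{-cM}$. This holds even if each query reveals all $M$ terms of (2).*

*(b) There is a randomized algorithm that makes at most $(\theta_d(\varphi)+\varepsilon)N+O(D\log D)$ $J$-queries and succeeds with probability $1-o(1)$ on every source satisfying (A1) and (A2).*

For $d\ge3$ we have $D\log D=o(N)$, so the two bounds match. In particular, the threshold for complete recovery is $N/d$.

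**Theorem 2 (Number of entropy evaluations)** *Fix $d\ge2$ and put $\Lambda=d^{d-1}\binom Md=(\frac1d+o(1))\binom Dd$.*

*(a) On a hard source, an algorithm that outputs $\Pi$ with probability $p$ makes at least $p\Lambda/2-M$ $H$-queries in expectation. A deterministic algorithm that is always correct makes at least $\Lambda$ $H$-queries for some $\Pi$.*

*(b) Under (A1) and (A2), $\Pi$ can be found without error using at most $(1+o(1))\Lambda/2$ $H$-queries in expectation, or at most $(1+o(1))\Lambda$ deterministically.*

## 3. Assistants

### 3.1 Counting Perfect Matchings with Weights

A *matching* is a family of disjoint $d$-sets. The next lemma is a weighted form of a bound of Luria [10]. Its proof uses the random ordering idea of Radhakrishnan [9].

**Lemma 1** *Fix $\alpha\ge1$. Let $V\subseteq[D]$ have size $md$, let $\mathcal E$ be a family of $d$-subsets of $V$, and let $1\le a_v\le\alpha$. Put*
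$$A_f=\prod_{v\in f}a_v,\qquad \zeta_v=\frac1N\sum_{f\in\mathcal E,\ f\ni v}A_f-1.\tag{4}$$
*The number $\mathrm{pm}(\mathcal E)$ of matchings in $\mathcal E$ that cover $V$ satisfies, uniformly in all these choices,*
$$\mathrm{pm}(\mathcal E)\prod_{v\in V}a_v\le N^m\exp\Big(\frac1d\sum_{v\in V}\zeta_v-(d-1)m+o(M)\Big).\tag{5}$$

**Proof.** Order $V$ and build a matching greedily. Take the first uncovered point, and choose a member $f$ of $\mathcal E$ through it, disjoint from the earlier choices, with probability proportional to $A_f$.

A given perfect matching $Q$ is produced with probability $\prod_va_v/\prod_{B\in Q}W_B$. Here $W_B$ is the total weight of the choices available when $B$ is chosen. These probabilities sum to at most $1$. Averaging over a random order and using Jensen's inequality gives
$$\prod_va_v\;\sum_Q\exp\Big(-\sum_{B\in Q}\mathbb E\log W_B\Big)\le1.\tag{6}$$

Generate the order by independent uniform labels in $[0,1]$. Fix $Q$ and $B\in Q$. Let $v$ be the first point of $B$, let $s$ be its label, and put $\xi=(1-s)^d$. Then $v$ is uniform in $B$, $\xi$ is uniform in $[0,1]$, and the two are independent.

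Given $v$ and $\xi$, the other members of $Q$ start after $v$ independently, each with probability $\xi$. So a set through $v$ that meets $d$ members of $Q$ is available with probability $\xi^{d-1}$. Only $O(D^{d-2})$ sets through $v$ meet fewer members. Hence, for some $\gamma=O(D^{-1/2})$,
$$\mathbb E[W_B/N\mid v,\xi]\le\xi^{d-1}(1+\zeta_v)+\gamma^2\le(\xi^{d-1}+\gamma)\,e^{\zeta_v+\gamma}.$$
Since $\int_0^1\log(\xi^{d-1}+\gamma)\,d\xi=-(d-1)+o(1)$, Jensen's inequality yields
$$\mathbb E\log W_B\le\log N+\frac1d\sum_{v\in B}\zeta_v-(d-1)+o(1).$$
Substitute this into (6). ∎

### 3.2 Measuring One Set

Let $C(S)=\sum_{i\in S}H(y_i)-H(\mathbf y_S)$ be the total correlation, and let $H_0=\sum_iH(y_i)$. Then
$$J(P)=H_0-\sum_{G\in P}C(G),\qquad C(S)=\sum_{B\in\Pi}C(S\cap B).\tag{7}$$

**Lemma 2** *For large $D$ and $|S|\le d$, the value $C(S)$ is determined by $O(1)$ $J$-queries.*

**Proof.** Let $r=|S|\ge2$, and fix a pool of $3d^5$ coordinates outside $S$. For each tuple of $r(d-1)$ distinct pool elements, divide $S$ together with the tuple into $r$ groups in two ways. The first keeps $S$ inside one group, and the second puts one element of $S$ in each group. Complete both by the same division of the other coordinates.

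Suppose that the entries of the tuple lie in distinct blocks, none of which meets $S$. By (7), the second value of $J$ then exceeds the first by $C(S)$. The fraction of tuples for which this supposition fails is at most
$$\frac{d^4}2\cdot\frac d{3d^5}+d^2\cdot\frac{d^2}{3d^5}\le\frac13 .$$
So $C(S)$ is the majority value of the differences. ∎

### 3.3 Merging Dependent Coordinates

Our algorithms maintain a division $\mathcal K$ of $[D]$ into *classes*, initially singletons. Each class lies in a block, and $C$ is known on all subsets of each class. Define the *residual*
$$\rho(S)=C(S)-\sum_{K\in\mathcal K}C(S\cap K)=\sum_{K\in\mathcal K}H(\mathbf y_{S\cap K})-H(\mathbf y_S).\tag{8}$$
It is nonnegative, and it vanishes exactly when the vectors $\mathbf y_{S\cap K}$ are independent. It cannot increase when classes merge. By (A1), $\rho(S)=\sum_{B\in\Pi}\rho(S\cap B)$.

To *clean* a $d$-set $G$, measure $C$ on its subsets and repeat the following steps while $\rho(G)>0$:

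1. Take an inclusion-minimal $S\subseteq G$ with $\rho(S)>0$.
2. Merge the classes that meet $S$, and measure $C$ on the subsets of the new class.

By minimality and additivity, $S$ lies in one block. It meets at least two classes because $\rho(S)>0$. Thus classes stay inside blocks, and a whole run has fewer than $D$ merges.

A block is *finished* when it is a class, so the finished blocks are the classes of size $d$. By (A2), a block with zero residual is finished.

**Lemma 3** *Any adaptively chosen sequence of $T$ partitions can be processed with $T+O(D\log D)$ $J$-queries so that, after a partition is processed, every block among its groups is finished.*

**Proof.** Write $\rho(P)=\sum_{G\in P}\rho(G)$. Using Lemma 2, clean all groups of a fixed partition $P_0$, and query $J(P_0)$. From now on $\rho(P_0)=0$, and $H_0$ is known from (7). So $\rho(P)$ can be computed from $J(P)$ for any $P$.

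To process $P$, query $J(P)$ and repeat the following while $\rho(P)>0$. Join $P_0$ to $P$ by a path of at most $D$ exchanges of two coordinates. Binary search finds consecutive partitions $P',P''$ on this path with $\rho(P')=0<\rho(P'')$. One of the two new groups of $P''$ has positive residual. Clean both.

Each repetition uses $O(\log D)$ queries and causes a merge, so there are fewer than $D$ repetitions in all. When processing ends, every group of $P$ has zero residual. ∎

### 3.4 Packing Sets into Matchings

We use the Pippenger–Spencer theorem [12] in its maximum-degree form [13].

**Lemma 4** *For every $d$ and $\eta>0$ there is $\gamma>0$ such that the following holds for all large $\Delta$. A family of $d$-sets in which each point lies in at most $\Delta$ sets, and each pair in at most $\gamma\Delta$ sets, can be split into at most $(1+\eta)\Delta$ matchings.*

## 4. The Lower Bounds

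### 4.1 Databases

We first check that the lower bounds apply within the scope of the separation theorem.

**Proposition 1** *For every $d\ge2$ there is a white hard source with a density that satisfies (1) and has a unique ICA solution up to order and signs.*

**Proof.** Let $\psi(t)=\sin(2\pi|t|)$ on $[-1,1]$ and $\psi=0$ elsewhere. For $0\le\eta\le1$, let $\mathbf u^\eta$ have density
$$2^{-d}\Big(1+\eta\prod_i\psi(u_i)\Big)\quad\text{on }[-1,1]^d.$$
Since $\int\psi=0$, any $d-1$ coordinates are independent and uniform, and $h=\log2$. Since $\psi$ is even, the coordinates are uncorrelated. For $\eta>0$, rescaling therefore gives a white hard source.

Let $\mathbf w$ be a unit vector. By symmetry assume $w_1\ge w_2\ge\dots\ge0$, and put $s=w_2$. Note that $w_1\ge d^{-1/2}$.

For $\eta=0$, the sum $w_1u_1+w_2u_2$ has a trapezoidal density with entropy $\log(2w_1)+s/(2w_1)$. The entropy power inequality gives
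$$e^{2H(\mathbf w\cdot\mathbf u^0)}\ge4\big(w_1^2e^{s/w_1}+1-w_1^2-s^2\big)\ge4(1+w_1s/2).$$
Thus $H(\mathbf w\cdot\mathbf u^0)\ge h+c_1s$, with $c_1=c_1(d)>0$.

Next let $R=\sum_{i\ge2}w_iu_i^0$. The density of $\mathbf w\cdot\mathbf u^1$ at $t$ is at most
$$\frac1{2w_1}\Big(1+\mathbb E\Big[\psi\Big(\frac{t-R}{w_1}\Big)\prod_{i\ge2}\psi(u_i^0)\Big]\Big).$$
The expectation would vanish if $R$ were replaced by $0$. Since $\psi$ is Lipschitz, $|R|\le ds$ and $1-w_1\le ds^2$, the density is at most $\frac12(1+c_2s)$. Thus $H(\mathbf w\cdot\mathbf u^1)\ge h-c_2s$.

The law of $\mathbf u^\eta$ is a mixture of these two laws. For small $\eta>0$, concavity of entropy gives $H(\mathbf w\cdot\mathbf u^\eta)\ge h+c_1s/2$. This is (1), with equality only on the coordinate axes.

Finally, a unit projection involving several blocks has entropy greater than $h$. This follows from the entropy power inequality, which is strict for non-Gaussian summands. Hence only signed permutation matrices minimize the ICA cost. ∎

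### 4.2 Proof of Theorem 1(a)

The proof assigns each coordinate a weight $a_v$, which plays the role of the reciprocal of its survival probability. A tested set $e$ behaves as if it were a block with probability $\prod_{v\in e}a_v/N$. Each coordinate is tested at most once per query, so the largest weight grows no faster than the solution of $a'=a^{d+1}$. That solution blows up at time $1/d$. We make this rigorous by a change of measure, in the spirit of the relative entropy method [11].

Fix the algorithm's random choices, and append its output as a final query. Put
$$\theta=\theta_d(\varphi)-\varepsilon/2,\qquad\alpha=(1-d\theta)^{-1/d}.$$
For large $M$ there are at most $\theta N$ queries, which we call *rounds*. Since $1/\alpha>1-\varphi$, we can fix $\varepsilon_1>0$ with $(1-\varepsilon_1)/\alpha>1-\varphi$.

**Step 1: the reference process.** Examine the groups of each round one at a time. Skip a group if it was examined before or meets a block already found. Otherwise *test* it: reveal $I=1$ if it is a block (a hit), and $I=0$ if not (a miss). By (3), these bits determine all terms of all queries. There are at most $MN$ tests.

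Let $V$ be the set of coordinates outside the found blocks, and write $|V|=md$. Let $\mathcal E$ consist of the untested $d$-subsets of $V$. Start with all $a_v=1$, and use the notation (4). When $e$ is tested, put $\lambda=A_e/N$. After a miss, replace $a_v$ by $a_v/(1-\lambda)$ for each $v\in e$. After a hit, leave the weights unchanged.

We claim that after $t$ rounds every weight is at most $\bar a_t=(1-dt/N)^{-1/d}$. Each weight changes at most once per round, and Bernoulli's inequality gives
$$\bar a_t^{-d}\,(1-\bar a_t^d/N)^d\ge\bar a_t^{-d}-d/N=\bar a_{t+1}^{-d}.$$
The claim follows by induction. Thus at all times
$$1\le a_v\le\alpha,\qquad\lambda\le\alpha^d/N,\qquad\zeta_v=O(1).\tag{9}$$

Let $\mathbb P$ be the true law of the answers. Let $\nu$ be the law under which each test is a hit with conditional probability $\lambda$. On histories that are consistent with no partition, define the algorithm arbitrarily.

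**Step 2: the likelihood ratio.** Fix a history $\tau$, and put $\Gamma=-\sum_{\text{misses}}\log(1-\lambda)$. Then
$$\prod_{v\in[D]}a_v=e^{d\Gamma},\qquad\nu(\tau)=N^{-(M-m)}e^{-\Gamma}\prod_{v\notin V}a_v.$$
By Stirling's formula, the number of partitions is $N^Me^{-(d-1)M+o(M)}$. Exactly $\mathrm{pm}(\mathcal E)$ of them are consistent with $\tau$. Lemma 1 therefore gives, uniformly in $\tau$,
$$\mathbb P(\tau)\le\nu(\tau)\,e^{Z+o(M)},\qquad Z=\frac1N\sum_{f\in\mathcal E}A_f-m+(d-1)(M-m-\Gamma).\tag{10}$$

Initially $Z=0$. Consider a test of $e$, and let $b=\sum_{v\in e}\zeta_v$ just before it.

- A hit deletes all sets meeting $e$. Only $O(D^{d-2})$ of them meet $e$ more than once, so $\frac1N\sum_fA_f$ falls by $d+b+O(1/D)$. Also $m$ falls by $1$. Thus $\Delta Z=-b+O(1/D)$.
- A miss deletes $e$ and multiplies every other $A_f$ by $(1-\lambda)^{-|e\cap f|}$. So $\frac1N\sum_fA_f$ changes by $-\lambda+\lambda(d+b)+O(N^{-2})$. Also $\Gamma$ grows by $\lambda+O(N^{-2})$. Thus $\Delta Z=\lambda b+O(N^{-2})$.

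There are at most $M$ hits and at most $MN$ misses, and $M=O(N)$. Summing,
$$Z=-\sum_{\text{tests}}b\,(I-\lambda)+O(1).\tag{11}$$

**Step 3: approximate martingales.** Put $x_v=a_v\mathbf 1[v\in V]$. A test of $e$ multiplies each $x_v$, $v\in e$, by $\chi=(1-I)/(1-\lambda)$. This factor has conditional mean $1$ under $\nu$.

For a $d$-set $f\ni v$, let $r_{f,v}=\prod_{u\in f\setminus\{v\}}x_u$ as long as $f$ is untested. Once $f$ is tested, freeze $r_{f,v}$ at its value just before that test. Define
$$Y_0=\frac1D\sum_vx_v-1,\qquad Y_v=\frac1N\sum_{f\ni v}r_{f,v}-1\quad(v\in[D]).$$
All these variables start at $0$.

Let $v\in V$. Every tested $f\ni v$ was a miss, and its frozen value is
$$N\lambda/a_v^{\rm old}=N\big(1/a_v^{\rm old}-1/a_v^{\rm new}\big).$$
These values telescope to $N(1-1/a_v)$. The untested sets contribute $N(1+\zeta_v)/a_v$. Therefore
$$\zeta_v=a_vY_v\qquad(v\in V).\tag{12}$$

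A test of $e$ multiplies each unfrozen $r_{f,v}$ with $f\neq e$ by $\chi^j$, where $j=|e\cap(f\setminus\{v\})|$. For a fixed $v$, there are $O(D^{d-2})$ sets with $j\ge1$ and $O(D^{d-3})$ sets with $j\ge2$. The conditional mean of $\chi^j$ under $\nu$ is $1$ for $j=1$, and $1+O(1/N)$ for $j\ge2$.

Thus the increment of $Y_v$ has conditional mean $O(D^{-2}N^{-1})$, and its two possible values differ by $O(1/D)$. The same holds for $Y_0$, whose increments have mean zero. Consequently each $Y\in\{Y_0,\dots,Y_D\}$ satisfies
$$Y=\sum_{\text{tests}}\sigma\,(I-\lambda)+O(1/D),\qquad|\sigma|=O(1/D),\tag{13}$$
where each coefficient $\sigma$ is determined before its test.

**Step 4: a moving barrier.** Let $\delta_t=\delta e^{\beta t/N}$, with constants $\beta,\delta>0$ to be chosen. *Halt* immediately after a test in round $t$ if some $|Y|$ exceeds $\delta_t$. By (12), every test made in round $s$ up to the halt has $|b|\le d\alpha\delta_s$.

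Fix $t$ and $Y$, and let $F$ be the event of halting in round $t$ with $Y>\delta_t$. The event with $Y<-\delta_t$ is handled in the same way. All sums below run up to the halt or to the end of round $t$, whichever comes first.

For large $M$, (13) gives $\sum\sigma(I-\lambda)\ge\delta_t/2$ on $F$. By (10) and (11), for any $\kappa>0$,
$$\mathbb P(F)\le e^{o(M)-\kappa M\delta_t^2/2}\;\mathbb E_\nu\exp\sum g\,(I-\lambda),\qquad g=-b+\kappa M\delta_t\sigma.\tag{14}$$
Each round has at most $M$ tests, and $\sum_{s\le t}\delta_s^2\le N\delta_t^2/\beta$ for large $N$. Using (9) and (13), we obtain on every history
$$\sum\lambda g^2\le C_0M\delta_t^2\,(\beta^{-1}+\kappa^2),\tag{15}$$
where $C_0$ depends only on $d$ and $\theta$.

Choose $\kappa=1/(8C_0)$ and $\beta=\kappa^{-2}$. The right side of (15) then equals $\kappa M\delta_t^2/4$. Next choose $\delta$ so small that $\delta e^\beta\le\varepsilon_1$ and all $|g|\le1$.

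For $|g|\le1$, a Bernoulli variable $I$ of mean $\lambda$ satisfies $\mathbb Ee^{g(I-\lambda)}\le e^{\lambda g^2}$. Hence $\exp\sum\big(g(I-\lambda)-\lambda g^2\big)$ is a supermartingale under $\nu$. Now (14) and (15) give
$$\mathbb P(F)\le\exp\big(o(M)-\kappa\delta^2M/4\big).$$
There are polynomially many choices of $t$, $Y$ and the sign. So the probability of halting is at most $e^{-cM}$ for some $c>0$.

If there is no halt, then $Y_0\ge-\varepsilon_1$ at the end, and
$$|V|\ge\frac1\alpha\sum_vx_v\ge\frac{(1-\varepsilon_1)D}\alpha>(1-\varphi)D.$$
Thus fewer than $\varphi M$ blocks have appeared in the queries, including the output. ∎

### 4.3 Proof of Theorem 2(a)

By (3), an $H$-query only tests whether a $d$-set is a block.

Choose $d$ blocks of $\Pi$ and write them as the rows of a $d\times d$ array, in any order within each row. Replacing these rows by the columns gives a *neighbour* $\Pi'$. This relation is symmetric. Each partition has
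$$R=\binom Md(d!)^{d-1}$$
neighbours. A given non-block is a column for at most $R'=((d-1)!)^{d-1}$ of them. Note that $R/R'=\Lambda$.

Fix the algorithm's random choices, and append the $M$ output groups as queries. Let $\Omega$ be the set of partitions, and suppose that the algorithm is correct on a fraction $p$ of $\Omega$. Then it is correct on at least one member of at least $pR|\Omega|/2$ unordered neighbouring pairs.

For such a pair, the two runs agree until they query a set in $\Pi\triangle\Pi'$, and this must happen. That set is a non-block in exactly one of the two runs. Charge the pair to this query in that run.

Each query in each run is charged at most $R'$ times. So the average number of queries, including the appended ones, is at least $p\Lambda/2$. Averaging over the random choices proves the first claim.

For the second claim, answer "miss" whenever some partition is consistent with this and all earlier answers. At the end, only the output $\Pi$ can be consistent. For each neighbour $\Pi'$, some set of $\Pi\triangle\Pi'$ has therefore been queried. The first such set cannot be a block of $\Pi$, because $\Pi'$ would have permitted a miss. So a column of every neighbour has been queried, which takes at least $R/R'=\Lambda$ queries. ∎

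## 5. The Matching Algorithms

### 5.1 Proof of Theorem 1(b)

Fix a large integer $L$ and a small $\eta>0$. Give every $d$-set an independent uniform colour from $[L]$. Put $i_0=\min\{L,\lfloor\varphi L\rfloor+1\}$. For $i=1,\dots,i_0$:

1. Collect the sets of colour $i$ that avoid all finished blocks.
2. Split them into as few matchings as possible.
3. Extend each matching to a partition, and process it by Lemma 3.

Output a partition containing all finished blocks. If the query budget runs out, stop early.

After phase $i$, every block of colour at most $i$ is finished. If $i_0=L$, all blocks are finished at the end. Otherwise $i_0/L>\varphi$, and at least $\varphi M$ blocks are finished with probability $1-o(1)$.

The sets collected in phase $i$ lie in the union $V_i$ of the blocks of colour at least $i$. With probability $1-o(1)$,
$$|V_i|=\Big(1-\frac{i-1}L+o(1)\Big)D\qquad\text{for all }i.$$
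The colours of the non-blocks are independent of the sets $V_i$. By Chernoff's bound and a union bound, with probability $1-o(1)$, for every $i$ each coordinate lies in at most
$$\Delta_i=(1+\eta)\Big(1-\frac{i-1}L\Big)^{d-1}\frac NL$$
sets of colour $i$ inside $V_i$. Each pair lies in at most $\binom{D-2}{d-2}=o(\Delta_i)$ sets.

By Lemma 4, the total number of partitions processed is at most
$$(1+\eta)\sum_{i\le i_0}\Delta_i\le(1+\eta)^2N\Big(\frac1L+\int_0^\varphi(1-s)^{d-1}\,ds\Big).$$
The integral equals $\theta_d(\varphi)$, so this is at most $(\theta_d(\varphi)+\varepsilon)N$ for suitable $L$ and $\eta$. Lemma 3 adds $O(D\log D)$ queries. ∎

### 5.2 Proof of Theorem 2(b)

First query all sets of size less than $d$, at a cost of $O(D^{d-1})$. Cleaning a $d$-set then takes one query, apart from at most $M$ further queries for new classes of size $d$ during the whole run.

While $m\ge1$ blocks are unfinished, choose a coordinate $v$ in one of them. List the $\binom{md-1}{d-1}$ sets of size $d$ that contain $v$ and avoid the finished blocks. Clean them in turn until the block of $v$ is finished. This happens at the latest when that block is reached in the list.

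Each value of $m$ occurs at most once. The total cost is therefore at most
$$\sum_{m=1}^M\binom{md-1}{d-1}+O(D^{d-1})=(1+o(1))\Lambda.$$
If each list is put in random order, the block of $v$ is reached halfway through on average. The expected cost is then at most $(1+o(1))\Lambda/2$. ∎

## 6. Results and Discussion

- **The limit for CE.** Theorem 1(a) covers the CE method run on exact values of $J$, with any sample size, update rule or sampling model. We do not claim that CE attains the threshold.

- **What adaptivity can save.** By Baranyai's theorem [14], a fixed list of $N$ partitions contains every $d$-set. On hard sources, no optimizer asymptotically beats the length of this list by more than a factor of $d$ for complete recovery. For $d\geq3$, recovering half of the blocks already costs a fraction $1-2^{-d}$ of the full budget.

- **Greedy exchanges.** Suppose that each candidate after the first is obtained from an earlier one by exchanging two coordinates. Then $T$ candidates involve at most $M+2T$ group entropies. By Theorem 2(a), finding $\Pi$ with probability $p$ on a hard source requires $\mathbb ET\ge p\Lambda/4-M$. For $d\ge3$ and $p\to1$, this is at least $(1-o(1))M/4$ times the optimal number of $J$-queries.

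- **The price of whole partitions.** A method that computes all $M$ terms for every candidate needs $(1-o(1))MN/d=(1-o(1))\Lambda$ entropy evaluations for complete recovery on hard sources. This is twice the optimum in Theorem 2.

- **What is not settled here.** For $d=2$, Theorem 2 is sharp, but Theorem 1 only places the number of $J$-queries between orders $D$ and $D\log D$. The results do not treat entropies estimated from finite samples. The matching bounds are asymptotic in $M$, and the constant in Lemma 2 grows rapidly with $d$.
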